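# A Variance Inequality Suffices: The Minimax Rate for Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean stochastic convex optimization, quadratic growth of the population objective is enough for a $1/n$ rate. For Wasserstein barycenters, quadratic growth is called a *variance inequality*, and the known $1/n$ rates need more: a finite-dimensional model, or regularity of the individual transport maps.

We show that on a bounded domain nothing more is needed, and we find the exact rate. Given $n$ independent random measures on the unit ball of $\mathbb R^d$ and a variance inequality with constant $\alpha$, a one-pass estimator has squared Wasserstein error
$$O\Big(\min\Big\{1,\ \frac{1}{\alpha^2n}+\frac{d^2}{\alpha^4n^2}\Big\}\Big).$$
A lower bound for all estimators matches this up to an absolute constant, for every $n$, every $d\ge2$, and every $\alpha$ below an absolute constant.

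## 1 Introduction

Fast statistical rates can be derived from assumptions on each sampled loss, or from assumptions on the average loss alone. The second kind is weaker, and it says directly how well the target is identified. The distinction matters in the Wasserstein space, which is infinite-dimensional and non-negatively curved. There, a squared distance can be far from convex along geodesics, even when an average of squared distances has a well-separated minimizer.

Let $P$ be a distribution over probability measures on the closed unit ball $\mathbb B\subset\mathbb R^d$. A *Wasserstein barycenter* [1] of $P$ is a solution $\nu$ of
$$\min_{\rho}\Big\{F(\rho)\stackrel{\rm def}{=}\mathbb E_{\mu\sim P}\big[W_2^2(\rho,\mu)\big]\Big\}.\tag{1.1}$$
The optimal value $\sigma^2=F(\nu)\le1$ is the *variance* of $P$. We observe independent measures $\mu_1,\dots,\mu_n\sim P$ and wish to estimate $\nu$. Our only assumption is the *variance inequality*: for some $\alpha\in(0,1]$,
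$$F(\rho)-F(\nu)\ \ge\ \alpha\,W_2^2(\rho,\nu)\qquad\text{for all }\rho.\tag{1.2}$$

**Examples.** Inequality (1.2) holds in each of the following cases.

- On the real line it always holds with $\alpha=1$.
- Suppose every $\mu$ is the image of $\nu$ under the gradient of an $a$-strongly convex, $b$-smooth potential, and $b-a<1$. Then it holds with $\alpha=1-b+a$ [21].
- Suppose the measures have densities and the dual of (1.1) has a solution whose potentials are $a(\mu)$-strongly convex. Then it holds with $\alpha=\mathbb E[a(\mu)]$, with no smoothness required [11, Theorem 6].

**Background.** Ahidar-Coutrix, Le Gouic and Paris [2] derived rates for the empirical barycenter from (1.2) together with a metric entropy bound. Their rates are parametric for finite-dimensional families, and deteriorate as the entropy grows.

Le Gouic, Paris, Rigollet and Stromme [21] removed the entropy assumption. In the second example above they obtained squared error $4\sigma^2/(\alpha^2n)$; see also [12, Theorem 8.11]. Their argument needs a curvature lower bound for the individual losses, which is where the restriction $b-a<1$ comes from. It does not cover the third example.

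Without such a bound, one can still run entropic mirror descent on a fine grid (cf. [14]). This gives squared error of order $\alpha^{-1}\sqrt{d\log n/n}$. The following question was therefore left open.

*Does a variance inequality alone permit a $1/n$ rate in the Wasserstein space? If so, what does the dimension cost?*

**Upper Bound.** We construct an estimator $\widehat\nu$ satisfying
$$\mathbb E\big[W_2^2(\widehat\nu,\nu)\big]=O\Big(\frac{\sigma^2}{\alpha^2n}+\frac{d^2}{\alpha^4n^2}\Big).$$
The leading term is dimension-free and has the same order as the bound of [21]. However, we need no densities, no entropy bound, and no regularity of the potentials.

**Lower Bound.** Both terms are necessary. Let $R(n,d,\alpha)$ be the infimum, over all estimators, of the worst-case value of $\mathbb E[W_2^2(\widehat\nu,\nu)]$ among populations on $\mathbb B$ that satisfy (1.2). There is an absolute constant $\alpha_0>0$ such that, for all $n\ge1$, $d\ge2$ and $\alpha\le\alpha_0$,
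$$R(n,d,\alpha)=\Theta\Big(\min\Big\{1,\ \frac1{\alpha^2n}+\frac{d^2}{\alpha^4n^2}\Big\}\Big).\tag{1.3}$$
Equivalently, a small root-mean-square error $\varepsilon$ takes $\Theta\big(\alpha^{-2}(\varepsilon^{-2}+d/\varepsilon)\big)$ samples. The risk is of constant order until $n\approx d/\alpha^2$. It then falls like $n^{-2}$, and it becomes dimension-free at $n\approx d^2/\alpha^2$.

These results are statistical. Our estimator is not the empirical barycenter. It takes $\alpha$ as an input, and it works on a grid with $n^{O(d)}$ points. We have not optimized the absolute constants.

**Roadmap.** Section 2 reviews further literature and Section 3 fixes notation. Section 4 presents the estimator. Sections 5 and 6 give one lower bound for each term of (1.3). The appendix contains the proofs.

## 2 Other Related Work

Parametric rates for barycenters are known on the line [6] and for Gaussian populations [11, 20]. Carlier, Delalande and Mérigot [8] proved the rate $n^{-1/30}$ in $W_2$ for the empirical barycenter, under assumptions on the densities and supports of the sampled measures. Han and Zhu [17] extended their stability estimates to Alexandrov spaces. A separate line of work fixes finitely many measures and samples points from each [22, 23]. Mirror descent with Kantorovich potentials as subgradients is used in [14, 26].

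Our upper bound uses several known tools.

- Geometrically growing epochs are standard for strongly convex stochastic problems [18].
- We control the second moment of a Taylor remainder by its mean, using the fact that the remainder has a sign. Allen-Zhu and Yuan [4, Lemma C.1] use this device for upper-smooth functions whose average is convex. Carmon, Livni and Yehudayoff [9] use non-negativity of the remainder to prove a sample bound of the form $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ for Euclidean empirical risk minimization.
- Keeping half of the weight on a snapshot also appears in Katyusha [3].
- Weighted entropy on a tree comes from [7]. See [15] for chaining in online learning.

Our lower bound uses algebraic-geometry codes whose products are again good codes, as in multiplicative secret sharing [10]. Khot and Naor [19] used cosets of codes to prove non-embeddability results for transportation distances. Our planar gadget encodes a product of two bits as a sign, in the manner of the CHSH relation used in [13].

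## 3 Notations

The norm $\|\cdot\|$ is Euclidean, and logarithms are natural. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide absolute constants. We write $\Delta(\rho)=F(\rho)-F(\nu)$. For a function $\ell$ and a finitely supported signed measure $\pi$, we write $\langle\ell,\pi\rangle=\sum_y\ell(y)\pi(y)$. For $a\ge0$ and $b>0$, let $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$.

We use the following form of Kantorovich duality [25, Theorem 5.10].

**Fact 3.1.** *Let $\rho$ and $\mu$ be probability measures on $\mathbb B$. There are an optimal coupling $(X,Y)$ of $(\rho,\mu)$ and a convex $1$-Lipschitz function $\varphi$ with $Y\in\partial\varphi(X)$ almost surely. The* potential *$f=\|\cdot\|^2-2\varphi$ satisfies*
$$W_2^2(\rho',\mu)\ \ge\ W_2^2(\rho,\mu)+\int f\,d(\rho'-\rho)\qquad\text{for all }\rho'.\tag{3.1}$$

In particular, $F$ is convex under mixtures.

For an atom $x$ of $\rho$, the point $T(x)=\mathbb E[Y\mid X=x]$ lies in $\partial\varphi(x)$. Define
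$$\xi(x)=2\big(x-T(x)\big),\qquad N^x(y)=2\big(\varphi(y)-\varphi(x)-\langle T(x),y-x\rangle\big).$$
Then
$$f(y)-f(x)=\langle\xi(x),y-x\rangle+\|y-x\|^2-N^x(y).\tag{3.2}$$
The *remainder* $N^x$ is non-negative and $4$-Lipschitz, and it vanishes at $x$.

We only evaluate $f$ and $T$ on a finite set, and we fix a measurable selection of these values.

## 4 Anchored Reweighting for Populations with a Variance Inequality

Let $h=n^{-2}$, and let $\mathcal X\subset\mathbb B$ be a finite $h$-net of $\mathbb B$. The estimator, Algorithm 1, runs in epochs. Each epoch starts from a snapshot measure $\widetilde\nu$ on $\mathcal X$. Every atom $x$ of the snapshot keeps half of its mass in place, and learns a distribution $\pi^x$ on $\mathcal X$ that says where to send the other half.

**Cells.** Fix a center $x$ and a radius $r>0$. Split $\mathcal X$ into the shells
$$A_0=\{y:\|y-x\|\le r\},\qquad A_k=\{y:2^{k-1}r<\|y-x\|\le2^kr\}\quad(k\ge1).$$
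The non-empty shells are the cells of level $0$.

A set of diameter at most $\delta$ can be covered by $9^d$ balls of radius $\delta/4$. We can therefore refine the shells recursively, so that level $j$ partitions $A_k$ into at most $9^{dj}$ non-empty cells of diameter at most $2^{k+1-j}r$. We stop at a level where all cells are singletons. Cells on different levels count as different cells, even if they are equal as sets.

A cell $u\subseteq A_k$ of level $j$ has weight $w_u=2^{k-j}r$ and prior $b_u=4^{-k}9^{-dj}$.

**Regularizer.** Given an epoch length $m$ and parameters $\lambda,\eta>0$, define, for distributions $\pi$ on $\mathcal X$,
$$\Psi_x(\pi)=\lambda m\,\big\|\mathbb E_{y\sim\pi}[y-x]\big\|^2+\frac1\eta\sum_u w_u\,\mathrm{kl}\big(\pi(u),b_u\big).\tag{4.1}$$

---

**Algorithm 1** `AnchoredReweighting`$(\mu_1,\dots,\mu_n;\alpha)$

1. Set $\lambda\leftarrow\alpha/40$ and $\eta\leftarrow\lambda/65$. Let $\widetilde\nu$ be any point mass on $\mathcal X$.
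2. Let $J$ be the largest non-negative integer with $\frac n5(\frac45)^J\ge40/\lambda$, or $J=-1$ if there is none.
3. **for** $s\leftarrow J$ **down to** $0$:
   - Set $m\leftarrow\lfloor\frac n5(\frac45)^s\rfloor$ and $r\leftarrow48d/(\eta\lambda m)$.
   - **for** $t\leftarrow1$ **to** $m$:
     - For each atom $x$ of $\widetilde\nu$, set $\pi_t^x\leftarrow\arg\min_\pi\big\{\Psi_x(\pi)+\sum_{i<t}\langle\ell_i^x,\pi\rangle\big\}$.
     - Set $\rho_t\leftarrow\frac12\widetilde\nu+\frac12\sum_x\widetilde\nu(x)\pi_t^x$.
     - Take an unused sample $\mu$, and let $f_t$ be the potential of $(\rho_t,\mu)$.
     - Set $\ell_t^x(y)\leftarrow f_t(y)-f_t(x)+\lambda\|y-x\|^2$.
   - Set $\widetilde\nu\leftarrow\frac1m\sum_{t=1}^m\rho_t$.
4. **return** $\widehat\nu\leftarrow\widetilde\nu$.

---

The epoch lengths grow geometrically and sum to at most $n$.

**Theorem 4.1.** *If $P$ satisfies (1.2), then for all $n,d\ge1$ the output of Algorithm 1 satisfies*
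$$\alpha\,\mathbb E\big[W_2^2(\widehat\nu,\nu)\big]\ \le\ \mathbb E\big[F(\widehat\nu)-F(\nu)\big]\ \le\ O\Big(\frac{\sigma^2}{\alpha n}+\frac{d^2}{\alpha^3n^2}\Big).$$

**High-Level Techniques.** Identity (3.2) splits each loss into a linear part and a nonlinear part. The first term of (4.1) handles the linear part, at no cost in the dimension. The entropy term handles the nonlinear part, and it does cost a factor $d$.

For a single sample, the remainder $N^x(y)$ may be as large as $\|y-x\|$, because the potential may have kinks. The next lemma shows that its mean is nevertheless of second order. The lemma does not use (1.2).

**Lemma 4.2.** *Fix a measure $\widetilde\nu$ and distributions $\pi^x$ on $\mathcal X$. Let*
$$\rho=\tfrac12\widetilde\nu+\tfrac12\sum_x\widetilde\nu(x)\pi^x,\qquad S=\sum_x\widetilde\nu(x)\,\mathbb E_{y\sim\pi^x}\|y-x\|^2 .$$
*Draw $\mu\sim P$, and define $\xi$ and $N^x$ from the pair $(\rho,\mu)$. Then*
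$$\mathbb E\sum_x\widetilde\nu(x)\|\xi(x)\|^2\le8\big(\sigma^2+\Delta(\rho)\big),\qquad\mathbb E\sum_x\widetilde\nu(x)\langle N^x,\pi^x\rangle\le2\Delta(\widetilde\nu)+2S .$$

Since $N^x\ge0$, it is a sum of non-negative increments along the tree of cells. Each squared increment can then be charged to the increment itself. This moves the dimension into the $n^{-2}$ term, and it makes the bound independent of the size of the grid.

Appendix A proves Lemma 4.2 and Theorem 4.1.

### 4.1 Slower Growth

The proof of the excess risk bound uses (1.2) only once, in (A.3). If (1.2) is relaxed to $\Delta(\rho)\ge\alpha W_2^2(\rho,\nu)-\varepsilon$, the same proof bounds $\mathbb E[\Delta(\widehat\nu)]$ with an extra $O(\varepsilon)$.

For instance, suppose that $\Delta(\rho)\ge aW_2^\kappa(\rho,\nu)$ for some $\kappa>2$. The relaxed inequality then holds for every $\alpha$, with $\varepsilon=\alpha(\alpha/a)^{2/(\kappa-2)}$. Taking $\alpha=n^{-(\kappa-2)/(2\kappa-2)}$ gives
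$$\mathbb E[W_2(\widehat\nu,\nu)]\le C_{a,\kappa,d}\,n^{-1/(2\kappa-2)},$$
with an exponent that does not depend on $d$.

## 5 Lower Bound I: The Parametric Term

The first term of (1.3), including its factor $\alpha^{-2}$, already appears in the plane.

**Theorem 5.1.** *For all $n\ge1$, $d\ge2$ and $\alpha\le1/6$,*
$$R(n,d,\alpha)=\Omega\Big(\min\Big\{1,\frac1{\alpha^2n}\Big\}\Big).$$

The main task in both lower bounds is to verify (1.2) against *every* measure $\rho$. For populations of group orbits, this reduces to a finite inequality.

Let a finite group $G$ act on $\mathbb R^d$ by orthogonal maps. Write $[p]$ for the law of $gp$, where $g$ is uniform in $G$.

**Lemma 5.2.** *Let $P=\sum_jw_j\delta_{[p_j]}$ be a finite mixture, and let $x=\sum_jw_jp_j$. Suppose there are $K\ge1$ and a probability vector $w'$ such that, for every assignment $j\mapsto g_j\in G$, the point $\bar p=\sum_jw_jg_jp_j$ satisfies*
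$$\sum_jw_j'\,\|\bar p-g_jx\|^2\ \le\ K\big(\|x\|^2-\|\bar p\|^2\big).\tag{5.1}$$
*Then $\nu=[x]$ is the barycenter of $P$, and (1.2) holds with $\alpha=1/(2K)$.*

Condition (5.1) is unchanged if we rescale all the points or add zero coordinates. Appendix B proves Lemma 5.2 and Theorem 5.1.

## 6 Lower Bound II: The Dimensional Term

**Theorem 6.1.** *There are absolute constants $d_0$ and $\alpha_0\in(0,1/6]$ such that, for all $n\ge1$, $d\ge d_0$ and $\alpha\le\alpha_0$,*
$$R(n,d,\alpha)=\Omega\Big(\min\Big\{1,\frac{d^2}{\alpha^4n^2}\Big\}\Big).$$

For $2\le d<d_0$, Theorem 5.1 already gives the lower bound in (1.3). So Theorems 4.1, 5.1 and 6.1 together prove (1.3).

The construction hides a noisy parity problem inside a barycenter. There are $2^{\Omega(d)}$ well-separated candidates, indexed by a secret $\omega$. Each sample reveals one parity of $\omega$, with bias $\Theta(\alpha)$. An error-correcting code makes it expensive for a transport plan to change that parity, and this gives the variance inequality.

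Identifying $\omega$ takes $\Omega(d/\alpha^2)$ informative samples. We then replace all but a fraction $\delta\approx d/(\alpha^2n)$ of the samples by the point mass at the origin. This shrinks the candidates by a factor $\delta$ and preserves $\alpha$. Appendix C gives the details.

# Appendix

## A Convergence Analysis for Section 4

*Proof of Lemma 4.2.* We have $\widetilde\nu\le2\rho$. Together with Jensen's inequality, this gives
$$\sum_x\widetilde\nu(x)\|\xi(x)\|^2\le8\sum_x\rho(x)\|x-T(x)\|^2\le8W_2^2(\rho,\mu).$$
Taking expectations proves the first claim.

Next, let $\bar T(x)=\mathbb E_\mu[T(x)]$. Draw $\mu$, and then draw $(X,Y)$ from its optimal coupling. The point $X\sim\rho$ is independent of $\mu$, so $\bar T(X)=\mathbb E[Y\mid X]$. Given $\mu$, the pair $(\bar T(X),Y)$ couples $\bar T_\#\rho$ with $\mu$. Hence
$$F(\nu)\le F(\bar T_\#\rho)\le\mathbb E\|\bar T(X)-Y\|^2=F(\rho)-\mathbb E\|X-\bar T(X)\|^2 .$$
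This is the usual descent inequality for barycenters [5, 11]. It implies
$$\sum_x\widetilde\nu(x)\|x-\bar T(x)\|^2\le2\Delta(\rho).\tag{A.1}$$

Now let $x\sim\widetilde\nu$ and $y\sim\pi^x$, independently of $\mu$. Then
$$\begin{aligned}
\mathbb E[N^x(y)]&\overset{①}{=}2\,\mathbb E\!\int f\,d(\widetilde\nu-\rho)+2\,\mathbb E\langle x-\bar T(x),y-x\rangle+S\\
&\overset{②}{\le}2\big(\Delta(\widetilde\nu)-\Delta(\rho)\big)+\mathbb E\|x-\bar T(x)\|^2+2S\ \overset{③}{\le}\ 2\Delta(\widetilde\nu)+2S .
\end{aligned}$$
Here ① uses (3.2) and the fact that $y$ has law $2\rho-\widetilde\nu$. Step ② uses (3.1) and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. Step ③ is (A.1). □

The next two lemmas concern one center $x$ in one epoch.

**Lemma A.1.** *Every distribution $\pi$ on $\mathcal X$ satisfies*
$$0\le\Psi_x(\pi)\le\lambda m\big(2\,\mathbb E_{y\sim\pi}\|y-x\|^2+r^2/4\big).$$

*Proof.* For $a\le1$ we have $\mathrm{kl}(a,b)\le a\log(1/b)+b$. Counting the cells on each level gives
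$$\sum_uw_ub_u\le\sum_{k,j\ge0}2^{k-j}4^{-k}r=4r .$$
For a point $y\in A_k$,
$$\sum_{u\ni y}w_u\log\frac1{b_u}\le\sum_{j\ge0}2^{k-j}r\,(k\log4+dj\log9)\le2^kr\,(3k+5d).$$
Moreover, $2^k(3k+5d)+4\le12d\cdot4^k$ and $4^k\le1+4\|y-x\|^2/r^2$. So the entropy term of (4.1) is at most
$$\frac{48d}{\eta r}\big(\mathbb E\|y-x\|^2+r^2/4\big),$$
and $48d/(\eta r)=\lambda m$ by the choice of $r$. By Jensen's inequality, the first term of (4.1) is at most $\lambda m\,\mathbb E\|y-x\|^2$. □

Write $\xi_t$ and $N_t^x$ for the quantities of (3.2) in round $t$. Let $Q^x(y)=(1+\lambda)\|y-x\|^2$, so that
$$\ell_t^x(y)=\langle\xi_t(x),y-x\rangle+Q^x(y)-N_t^x(y).$$

**Lemma A.2.** *Every distribution $\pi^*$ on $\mathcal X$ satisfies*
$$\sum_{t=1}^m\langle\ell_t^x,\pi_t^x-\pi^*\rangle\le\Psi_x(\pi^*)+\sum_{t=1}^m\Big(\frac{\|\xi_t(x)\|^2}{4\lambda m}+20\eta\,\langle Q^x+N_t^x,\pi_t^x\rangle\Big).$$

*Proof.* We drop $x$ from the notation. Let $\Phi_t(\pi)=\Psi(\pi)+\sum_{i<t}\langle\ell_i,\pi\rangle$, with minimizer $\pi_t$, for $t\le m+1$.

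Every singleton is a cell, and $a\log a$ has slope $-\infty$ at zero. Hence $\pi_t$ is unique and has full support. First-order optimality gives $\Phi_t(\pi)\ge\Phi_t(\pi_t)+D(\pi,\pi_t)$, where
$$D(\pi,\pi_t)=\lambda m\big\|\mathbb E_\pi[y]-\mathbb E_{\pi_t}[y]\big\|^2+\frac1\eta\sum_uw_u\,\mathrm{kl}\big(\pi(u),\pi_t(u)\big)$$
is the Bregman divergence of $\Psi$.

Define $e_t=\sup_\pi\{\langle\ell_t,\pi_t-\pi\rangle-D(\pi,\pi_t)\}$. Then $\Phi_{t+1}(\pi_{t+1})\ge\Phi_t(\pi_t)+\langle\ell_t,\pi_t\rangle-e_t$. Sum over $t$, and use $\Phi_1\ge0$ and $\Phi_{m+1}(\pi_{m+1})\le\Phi_{m+1}(\pi^*)$. This yields
$$\sum_{t=1}^m\langle\ell_t,\pi_t-\pi^*\rangle\le\Psi(\pi^*)+\sum_{t=1}^me_t.\tag{A.2}$$

It remains to bound $e_t$. Let $H\ge0$ be any $5$-Lipschitz function on $\mathbb B$ with $H(x)=0$. For a cell $u$ of level $0$, set $H_u=\min_uH$. For any other cell $u$, with parent $u'$, set $H_u=\min_uH-\min_{u'}H$.

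A level-$0$ cell lies within distance $w_u$ of $x$, and a parent has diameter at most $4w_u$. Therefore
$$0\le H_u\le20w_u,\qquad H(y)=\sum_{u\ni y}H_u\quad\text{for all }y\in\mathcal X .$$
Both $Q$ and $N_t$ are functions of this kind. So $Q-N_t=\sum_uc_u\mathbf 1_u$, where $c_u=Q_u-(N_t)_u$ satisfies
$$|c_u|\le20w_u\qquad\text{and}\qquad|c_u|\le Q_u+(N_t)_u .$$

We bound the supremum in $e_t$ term by term. The linear part of $\ell_t$, paired with the first term of $D$, contributes at most $\|\xi_t\|^2/(4\lambda m)$. A cell $u$, with $b=\pi_t(u)$, contributes at most
$$\sup_{a\ge0}\Big\{c_u(b-a)-\frac{w_u}\eta\mathrm{kl}(a,b)\Big\}=\frac{w_ub}\eta\Big(e^{-\eta c_u/w_u}-1+\frac{\eta c_u}{w_u}\Big)\overset{①}{\le}\frac{\eta bc_u^2}{w_u}\le20\eta\,b\,|c_u| .$$
Step ① uses $e^{-z}-1+z\le z^2$ for $|z|\le1$, which applies because $20\eta\le1$. Summing over the cells gives at most $20\eta\langle Q+N_t,\pi_t\rangle$. Substituting into (A.2) proves the lemma. □

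**Lemma A.3.** *Consider an epoch with $\lambda m\ge20$ that starts from $\widetilde\nu$ and ends at $\widetilde\nu'$. Conditionally on the earlier epochs,*
$$\mathbb E[\Delta(\widetilde\nu')]\le\frac35\Delta(\widetilde\nu)+\frac{2\sigma^2}{\lambda m}+\frac{\lambda r^2}4+5h .$$

*Proof.* Let $\nu_h$ be the result of rounding $\nu$ to the nearest points of $\mathcal X$. The squared distance to a point of $\mathbb B$ is $4$-Lipschitz on $\mathbb B$. Hence $\Delta(\nu_h)\le4h$ and, by (1.2),
$$S^*\stackrel{\rm def}{=}W_2^2(\widetilde\nu,\nu_h)\le W_2^2(\widetilde\nu,\nu)+4h\le\Delta(\widetilde\nu)/\alpha+4h.\tag{A.3}$$

Let $\pi^{*x}$ be the conditional laws of an optimal coupling from $\widetilde\nu$ to $\nu_h$. Let $S_t$ be the quantity $S$ of Lemma 4.2 in round $t$. Since $\sum_x\widetilde\nu(x)\pi_t^x=2\rho_t-\widetilde\nu$,
$$\sum_x\widetilde\nu(x)\langle\ell_t^x,\pi_t^x-\pi^{*x}\rangle=\int f_t\,d(\rho_t-\widetilde\nu)+\int f_t\,d(\rho_t-\nu_h)+\lambda(S_t-S^*).$$
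The sample of round $t$ is independent of the distributions $\pi_t^x$. By (3.1), the conditional expectation of the right side is at least
$$2\Delta(\rho_t)-\Delta(\widetilde\nu)-4h+\lambda(S_t-S^*).$$

Put $\bar\Delta=\frac1m\sum_t\mathbb E[\Delta(\rho_t)]$ and $\bar S=\frac1m\sum_t\mathbb E[S_t]$. Average Lemma A.2 over $x\sim\widetilde\nu$, divide by $m$, and take expectations. Lemmas A.1 and 4.2 then give
$$2\bar\Delta-\Delta(\widetilde\nu)-4h+\lambda(\bar S-S^*)\le\lambda\Big(2S^*+\frac{r^2}4\Big)+\frac{2(\sigma^2+\bar\Delta)}{\lambda m}+20\eta\big((3+\lambda)\bar S+2\Delta(\widetilde\nu)\big).$$

The terms in $\bar S$ can be dropped, because $20\eta(3+\lambda)\le65\eta=\lambda$. We also have $\frac2{\lambda m}\le\frac1{10}$ and $40\eta\le\frac1{40}$. Finally, (A.3) gives $3\lambda S^*\le\frac3{40}\Delta(\widetilde\nu)+h$. Therefore
$$1.9\,\bar\Delta\le1.1\,\Delta(\widetilde\nu)+\frac{2\sigma^2}{\lambda m}+\frac{\lambda r^2}4+5h .$$
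Convexity of $F$ under mixtures gives $\mathbb E[\Delta(\widetilde\nu')]\le\bar\Delta$, which completes the proof. □

*Proof of Theorem 4.1.* Epoch $s$ has length $m\ge\frac n{10}(\frac45)^s\ge20/\lambda$, so Lemma A.3 applies. In that lemma, $\lambda r^2=O\big(d^2/(\lambda^3m^2)\big)$. The initial excess is at most $4$. Unrolling the recursion gives
$$\mathbb E[\Delta(\widehat\nu)]\le4\Big(\frac35\Big)^{J+1}+\sum_{s=0}^J\Big(\frac35\Big)^sO\Big(\frac{\sigma^2}{\lambda n}\Big(\frac54\Big)^s+\frac{d^2}{\lambda^3n^2}\Big(\frac{25}{16}\Big)^s+\frac1{n^2}\Big).$$
The three geometric series have ratios $\frac34$, $\frac{15}{16}$ and $\frac35$, so they converge.

By the definition of $J$, including the case $J=-1$, we have $(\frac45)^{J+1}<200/(\lambda n)$. Since $\frac35\le(\frac45)^2$, the first term is $O\big(1/(\lambda n)^2\big)$.

As $\lambda=\alpha/40$, this proves the excess risk bound. The bound on $W_2^2$ follows from (1.2). □

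## B Lower Bound Analysis for Section 5

We use two standard testing bounds [24, Chapter 2].

- **Le Cam.** If two laws have KL divergence at most $1/n$, then every test based on $n$ samples has average error at least $1/8$.
- **Fano.** If $N$ laws each have KL divergence at most $\kappa$ from a common law, then every test based on $n$ samples has average error at least $1-(n\kappa+\log2)/\log N$.

An estimator yields a test by choosing the nearest candidate barycenter. So if the candidates are $\varepsilon$-separated in $W_2$ and every test has constant error, the risk is $\Omega(\varepsilon^2)$.

*Proof of Lemma 5.2.* Fix $\rho$, and let $Y\sim\rho$. Glue together optimal couplings of $Y$ with each $[p_j]$. We may write the $j$-th partner as $g_jp_j$ with $g_j$ uniform in $G$, by choosing $g_j$ uniformly among the elements that produce the given point. Then
$$F(\rho)=\mathbb E\|Y-\bar p\|^2+\sum_jw_j\|p_j\|^2-\mathbb E\|\bar p\|^2 .$$
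Coupling $gx$ with $gp_j$ gives $F([x])\le\sum_jw_j\|p_j\|^2-\|x\|^2$.

Each $g_jx$ has law $[x]$. By (5.1),
$$\begin{aligned}
W_2^2(\rho,[x])&\le\sum_jw_j'\,\mathbb E\|Y-g_jx\|^2\\
&\le2\,\mathbb E\|Y-\bar p\|^2+2K\big(\|x\|^2-\mathbb E\|\bar p\|^2\big)\ \le\ 2K\big(F(\rho)-F([x])\big).\qquad\square
\end{aligned}$$

*Proof of Theorem 5.1.* Let $G=\{\pm1\}$ act on $\mathbb R^2$. Set
$$r=\min\Big\{\frac18,\frac1{12\alpha\sqrt n}\Big\},\qquad t=6\alpha r\le r .$$
Give the points $p_\pm=(1,\pm\frac12)$ the weights $\frac{1\pm t}4$, and give $p_0=(0,r)$ the weight $\frac12$. Their mean is $x=(\frac12,\frac t4+\frac r2)$.

We check (5.1) with $w'$ concentrated on $p_+$. By symmetry, assume $g_+=1$.

- If $g_-=g_0=1$, both sides vanish.
- If $g_-=1$ and $g_0=-1$, then $\|\bar p-x\|^2=r^2$ and $\|x\|^2-\|\bar p\|^2=tr/2$.
- If $g_-=-1$, then $\bar p=(\frac t2,\frac14\pm\frac r2)$. Hence $\|\bar p-x\|^2\le\frac5{16}$ and $\|x\|^2-\|\bar p\|^2\ge\frac18$.

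So $K=3r/t=1/(2\alpha)$ works, and the population satisfies (1.2).

Reflecting the second coordinate gives a second such population. It consists of the same three measures, with the weights of $[p_+]$ and $[p_-]$ exchanged. The two barycenters are at distance $r+t/2\ge r$. The KL divergence between the populations is at most their $\chi^2$ divergence, which is $2t^2/(1-t^2)\le1/n$.

Rescale by $\frac12$ to fit in $\mathbb B$. Le Cam's bound then gives risk $\Omega(r^2)$. □

## C Lower Bound Analysis for Section 6

**The code.** Let $\mathbb F$ be the field with $q=2^{10}$ elements, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. We use the following consequence of the Garcia–Stichtenoth tower [16].

**Fact C.1.** *For each $i\ge1$ there is a function field with constant field $\mathbb F$, genus $k=(32^i-1)^2$, and at least $31\cdot32^{2i}$ rational places.*

Fix such a function field, a rational place $\infty$, and a set $E$ of $16k$ other rational places. Let $\mathcal L_a$ be the space of functions with no pole outside $\infty$, and with pole order at most $a$ there. A non-zero element of $\mathcal L_a$ has at most $a$ zeros. By Riemann–Roch, $\dim\mathcal L_a=a+1-k$ for $a\ge2k-1$.

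Secrets $\omega$ will range over $\mathcal L_{2k}$, and queries $z$ over $\mathcal L_{3k}$. Fix an $\mathbb F_2$-linear map $\Lambda:\mathcal L_{5k}\to\mathbb F_2$ such that
$$z\mapsto\Lambda(vz)\text{ is non-zero on }\mathcal L_{3k}\quad\text{for every non-zero }v\in\mathcal L_{2k}.\tag{C.1}$$
Such a map exists, because a uniformly random $\Lambda$ fails with probability at most $|\mathcal L_{2k}|/|\mathcal L_{3k}|<1$.

**The group.** Let $\mathrm{mul}:\mathbb F\otimes_{\mathbb F_2}\mathbb F\to\mathbb F$ be the linear map with $\mathrm{mul}(u\otimes v)=uv$. Let $G$ be the additive group of families $M=(M_\tau)_{\tau\in E}$, with $M_\tau\in\mathbb F\otimes_{\mathbb F_2}\mathbb F$, for which some $U\in\mathcal L_{5k}$ satisfies
$$\mathrm{mul}(M_\tau)=U(\tau)\quad\text{for all }\tau\in E.$$
This function $U=U(M)$ is unique. For a query $z$ and a secret $\omega$, the family $z\otimes\omega=(z(\tau)\otimes\omega(\tau))_\tau$ lies in $G$, and $U(z\otimes\omega)=z\omega$.

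Let $\mathcal T=E\times(\mathbb F\setminus\{0\})\times\mathbb F$. For $t=(\tau,a,b)\in\mathcal T$, let $B_{a,b}$ be the linear form with $B_{a,b}(u\otimes v)=\mathrm{Tr}(au)\mathrm{Tr}(bv)$. Define characters of $G$ by
$$s_t(M)=(-1)^{B_{a,b}(M_\tau)},\qquad\chi(M)=(-1)^{\Lambda(U(M))}.$$
Also define the bits $z_t=\mathrm{Tr}(az(\tau))$ and $\omega_t=\mathrm{Tr}(b\,\omega(\tau))$. Then $s_t(z\otimes\omega)=(-1)^{z_t\omega_t}$. When $z$ is uniform, each $z_t$ is a uniform bit, because $\mathcal L_{3k}$ contains the constants.

The ambient space is $(\mathbb R^2)^{\mathcal T}\times\mathbb R$, with the Euclidean norm
$$\big\|\big((v_t)_t,c\big)\big\|^2=\frac1{|\mathcal T|}\sum_t\|v_t\|^2+c^2 .$$
Its dimension is $O(k)$. An element $M\in G$ acts by multiplying plane $t$ by $s_t(M)$ and the last coordinate by $\chi(M)$.

**The populations.** Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and let $\gamma=1/\sqrt{448}$. For $y\in\{\pm1\}$, put
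$$p_{z,y}=\big((e_{z_t})_t,\ \gamma y\big),\qquad p_*=(0,\gamma).$$
These points do not depend on the secret.

Fix a bias $\theta\in(0,\frac12]$. A sample from $P_\omega$ is generated as follows.

- With probability $\frac12$, output $[p_*]$.
- Otherwise, draw a uniform $z\in\mathcal L_{3k}$ and an independent sign $\zeta$ with mean $\theta$. Output $[p_{z,y}]$, where $y=\zeta\cdot(-1)^{\Lambda(z\omega)}$.

We call $j=(z,\zeta)$ a *type*. Probabilities and expectations over $j$ refer to this law of $(z,\zeta)$. We represent the orbit of type $j$ by the point
$$p_j=(z\otimes\omega)\,p_{z,y}=\Big(\big((-1)^{z_t\omega_t}e_{z_t}\big)_t,\ \gamma\zeta\Big).$$
The weighted mean of the representatives is
$$x_\omega=\tfrac12p_*+\tfrac12\mathbb E_j[p_j]=\Big(\tfrac14\big(e_0+(-1)^{\omega_t}e_1\big)_t,\ \tfrac\gamma2(1+\theta)\Big).\tag{C.2}$$

Now fix an assignment of elements $M^*,M^j\in G$ to the representatives, and write $U^j=U(M^j)$. Call two types $j=(z,\zeta)$ and $j'=(z',\zeta')$ *consistent at* $\tau$ if
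$$M^j_\tau+M^{j'}_\tau=\big(z(\tau)+z'(\tau)\big)\otimes v\quad\text{for some }v\in\mathbb F .$$
Let $I$ be the probability of inconsistency, for independent types $j,j'$ and a uniform $\tau\in E$.

**Lemma C.2.** *If $I<1/14$, then there are $U^0\in\mathcal L_{5k}$ and $v\in\mathcal L_{2k}$ such that $\Pr_j[U^j\ne U^0+vz]\le7I$.*

*Proof.* For three types $j,j',j''$, define
$$D=(U^j+U^{j'})(z+z'')+(U^j+U^{j''})(z+z')\in\mathcal L_{8k}.$$
We first show that $D(\tau)=0$ whenever all three pairs are consistent at $\tau$.

Put $u_1=(z+z')(\tau)$ and $u_2=(z+z'')(\tau)$. Consistency gives $v_1,v_2,v_3\in\mathbb F$ with
$$u_1\otimes v_1+u_2\otimes v_2=(u_1+u_2)\otimes v_3\qquad\text{and}\qquad D(\tau)=u_1u_2(v_1+v_2).$$
If $u_1u_2=0$, we are done. If $u_1=u_2\ne0$, the tensor identity forces $v_1=v_2$. Otherwise $u_1$ and $u_2$ are independent over $\mathbb F_2$, and it forces $v_1=v_3=v_2$. In every case $D(\tau)=0$.

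A non-zero $D$ vanishes on at most half of $E$. A union bound over the three pairs therefore gives $\Pr[D\ne0]\le6I$. Since $\Pr[z\ne z']\ge6/7$, we can fix $j,j'$ with $z\ne z'$ and $\Pr_{j''}[D\ne0]\le7I$.

Let $v=(U^j+U^{j'})/(z+z')$, an element of the function field. With probability at least $1-7I>\frac12$,
$$U^{j''}=U^j+v\,(z+z'').$$
Hence the subspace $\{c\in\mathcal L_{3k}:vc\in\mathcal L_{5k}\}$ has density greater than $\frac12$, so it is all of $\mathcal L_{3k}$.

Taking $c=1$ shows that $v$ has no pole outside $\infty$. Taking $c$ with pole order exactly $3k$, which exists by Riemann–Roch, shows that $v\in\mathcal L_{2k}$. Set $U^0=U^j+vz$. □

**Lemma C.3.** *The barycenter of $P_\omega$ is $[x_\omega]$, and (5.1) holds with $K=O(1/\theta)$.*

*Proof.* Take $w'$ to be the law of a type. Write
$$\Gamma=\|x_\omega\|^2-\|\bar p\|^2,\qquad\beta=\chi(M^*)\,\mathbb E_j\big[\zeta\,\chi(M^j)\big]\in[-1,1].$$
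The planes contribute $\frac14\mathbb E_{t,j,j'}\big[s_t(M^j+M^{j'})\mathbf 1\{z_t=z_t'\}\big]$ to $\|\bar p\|^2$. The last coordinate contributes $\frac{\gamma^2}4(1+\beta)^2$. Comparing with (C.2), we get
$$\Gamma=\frac12\Pr_{t,j,j'}\big[z_t=z_t',\ s_t(M^j+M^{j'})=-1\big]+\frac{\gamma^2}4(\theta-\beta)(2+\theta+\beta).\tag{C.3}$$

We first bound the probability from below. Suppose $j,j'$ are inconsistent at $\tau$. Let $A=M^j_\tau+M^{j'}_\tau$ and $u=(z+z')(\tau)$. Applying $\mathrm{Tr}(a\,\cdot)$ to the first tensor factor of $A$ gives an additive map $a\mapsto A(a)\in\mathbb F$.

This map vanishes on the subspace $\{a:\mathrm{Tr}(au)=0\}$ only if $A\in u\otimes\mathbb F$. So it is non-zero on at least $q/4$ elements of that subspace, and all of them are non-zero. For each such $a$, half of the choices of $b$ give $s_t=-1$. Hence the first term of (C.3) is at least $I/16$.

Recall that $14\gamma^2=1/32$. There are two cases.

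*Case 1: $I\ge1/14$.* The second term of (C.3) is at least $-\gamma^2\ge-I/32$. So $\Gamma\ge I/32\ge1/448$.

*Case 2: $I<1/14$.* Take $U^0$ and $v$ from Lemma C.2, and set
$$\beta_0=\chi(M^*)\,(-1)^{\Lambda(U^0)}\,\theta\;\mathbb E_z\big[(-1)^{\Lambda(vz)}\big].$$
Then $|\beta-\beta_0|\le14I$. By (C.1), $\beta_0=0$ if $v\ne0$, and $\beta_0=\pm\theta$ if $v=0$. Since $1\le2+\theta+\beta\le4$, equation (C.3) gives
$$\Gamma\ge\frac I{16}-14\gamma^2I+\frac{\gamma^2}4(\theta-\beta_0)=\frac I{32}+\frac{\gamma^2}4(\theta-\beta_0).$$

In Case 1, and in Case 2 with $\beta_0\ne\theta$, we have $\Gamma=\Omega(\theta)$. The left side of (5.1) is always $O(1)$, so (5.1) holds there with $K=O(1/\theta)$.

It remains to treat Case 2 with $\beta_0=\theta$. Then $v=0$ and $\chi(M^*)=(-1)^{\Lambda(U^0)}$. Thus
$$\Pr[U^j\ne U^{j'}]\le14I\qquad\text{and}\qquad\Pr[\chi(M^{j'})\ne\chi(M^*)]\le7I .$$
Suppose that $U^j=U^{j'}$ and that the two types are consistent at $\tau$. Then $M^j_\tau+M^{j'}_\tau=u\otimes v'$ with $uv'=0$, so $M^j_\tau=M^{j'}_\tau$. It follows that $\Pr[M^j_\tau\ne M^{j'}_\tau]\le15I$. By Jensen's inequality,
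$$\mathbb E_{j'}\|\bar p-M^{j'}x_\omega\|^2\le\tfrac12\mathbb E_{j,j'}\|M^jp_j-M^{j'}p_j\|^2+\tfrac12\mathbb E_{j'}\|M^*p_*-M^{j'}p_*\|^2=O(I).$$
Since $\Gamma\ge I/32$, condition (5.1) holds here with $K=O(1)$. Lemma 5.2 now identifies the barycenter. □

*Proof of Theorem 6.1.* Consecutive genera in Fact C.1 have bounded ratio. So for $d\ge d_0$ we can choose $k=\Theta(d)$ such that the construction fits in $\mathbb R^d$.

By Lemmas C.3 and 5.2, $P_\omega$ satisfies (1.2) with constant $c_1\theta$, for an absolute constant $c_1>0$. Put $\alpha_0=\min\{c_1/2,1/6\}$ and $\theta=\alpha/c_1$.

Let $\delta=\min\{1,k/(n\theta^2)\}$. Let $P'_\omega$ output a sample of $P_\omega$ with probability $\delta$, and the point mass $[0]$ otherwise. This multiplies both $x$ and $\bar p$ in (5.1) by $\delta$, so (5.1) holds with the same $K$ and $w'$. Therefore $P'_\omega$ satisfies (1.2) with constant $\alpha$, and its barycenter is $[\delta x_\omega]$.

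These barycenters are well separated. If $\omega\ne\omega'$, then $\omega+\omega'$ is non-zero on at least $7/8$ of $E$. Hence $\omega_t\ne\omega_t'$ for at least $7/16$ of the indices $t$. In each such plane, by (C.2), any atoms of $[x_\omega]$ and $[x_{\omega'}]$ are at squared distance $\frac14$. Thus
$$W_2^2\big([\delta x_\omega],[\delta x_{\omega'}]\big)\ge\tfrac7{64}\,\delta^2 .$$

They are also hard to distinguish. Reveal to the estimator which branch produced each sample, together with $(z,y)$ when it is defined. The observed measure is a function of this information, and that function does not depend on $\omega$. The KL divergence of this information from its law under $\theta=0$ is at most $\delta\theta^2\le k/n$.

There are $q^{k+1}$ secrets. By Fano's bound, every test has average error at least
$$1-\frac{k+\log2}{(k+1)\log q}\ \ge\ \frac12 .$$
After rescaling by $\frac12$ to fit in $\mathbb B$, we conclude that
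$$R(n,d,\alpha)=\Omega(\delta^2)=\Omega\Big(\min\Big\{1,\frac{d^2}{\alpha^4n^2}\Big\}\Big).\qquad\square$$
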